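# A Relaxed Multi-Objective Trust-Region Filter Method: Convergence of the Iterates with Inexact Gradients and Degenerate Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berkemeier and Peitz proved that their derivative-free filter method for constrained multi-objective problems has one convergent subsequence whose limit is a KKT-point, provided the Mangasarian–Fromovitz constraint qualification holds there. We relax their linearized constraints by a multiple of the squared trust-region radius and specify the restoration phase. For the resulting method, *every* accumulation point is a KKT-point if a local error bound holds at the accumulation points. With semialgebraic or analytic constraints, the bound is needed only at the point in question. If it holds at all accumulation points, the functions are definable in an o-minimal structure and the criticality test is superlinear, then the *whole sequence* of iterates converges and has finite length. Examples show that neither the relaxation nor the superlinear test can be omitted.

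## 1 Introduction

Simulation-based design often involves several competing objectives, and neither these nor the constraints come with derivatives. This leads to the problem

$$\min_{x\in\mathbb R^n} f(x)=(f_1(x),\dots,f_K(x))\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{MOP}$$

in which only values of the smooth maps $f,g,h$ are available. We denote the feasible set by $\mathcal X$.

Berkemeier and Peitz [5] treat (MOP) by combining fully linear surrogates [8] with the trust-region filter method of Fletcher et al. [14]. They assume that the linearized model constraints admit a normal step whose length is at most proportional to the infeasibility. Unless restoration fails, they obtain a subsequence with a quasi-stationary limit. This limit is a KKT-point under the Mangasarian–Fromovitz constraint qualification (MFCQ) [5, Theorems 3 and 4]. They ask whether these results can be strengthened.

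The single-objective derivative-free filter methods in [11, 12] also yield subsequential results under classical constraint qualifications. Larson, Menickelly and Zebiane [19] recently proved, for one objective, modelled inequality constraints and feasible iterates, that every limit point of their method is a Fritz John point. They need MFCQ to conclude that it is a KKT-point. Weaker qualifications suffice for augmented Lagrangian methods [3], including derivative-free ones [9], which solve a sequence of penalized problems. With exact derivatives and one objective, an enlarged filter makes all accumulation points stationary [16], and certain SQP methods converge on tame problems under MFCQ-type conditions [6].

We keep the filter, the maximum-scalarization and the acceptance test of [5], and improve the convergence theorem in three ways (Theorem 2).

1. MFCQ is replaced by a local error bound, which allows arbitrary redundant constraints. Under this bound, no assumption on the normal step is needed.
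2. All accumulation points are covered, instead of one.
3. For tame data, such as semialgebraic or analytic functions, the iterates converge to a single point along a path of finite length.

This requires changing the algorithm: for the original method, MFCQ cannot be weakened at all (Proposition 1).

The optimality conditions are recalled next. Sections 2 and 3 describe the method, and Sections 4 and 5 contain the analysis. Section 6 gives two counterexamples, and Section 7 concludes. One estimate from tame geometry is proved in the appendix.

### 1.1 Optimality Conditions

We use the Euclidean norm and write $B(x,\Delta)$ for closed balls. Vector inequalities are componentwise. We collect the constraints in $c=(h,-h,g)$ and set

$$\theta(x)=\max\{0,\ \max_i c_i(x)\},\qquad A(\bar x)=\{i: c_i(\bar x)=0\}.$$

Let $\Lambda$ be the unit simplex in $\mathbb R^K$. A point $\bar x\in\mathcal X$ is a *KKT-point* if

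$$\sum_\ell\lambda_\ell\nabla f_\ell(\bar x)+\sum_{i\in A(\bar x)}u_i\nabla c_i(\bar x)=0\quad\text{for some }\lambda\in\Lambda,\ u\ge0 .$$

By Motzkin's theorem of the alternative, $\bar x\in\mathcal X$ fails to be a KKT-point exactly when there are a unit vector $d$ and $\varepsilon>0$ with

$$\langle\nabla f_\ell(\bar x),d\rangle\le-\varepsilon\ \text{ for all }\ell,\qquad \langle\nabla c_i(\bar x),d\rangle\le0\ \text{ for all } i\in A(\bar x). \tag{1}$$

Following [2, 15], $\bar x\in\mathcal X$ is an *approximate KKT-point* (AKKT-point) if there are $z_j\to\bar x$, $\lambda^j\in\Lambda$ and $u^j\ge0$ with

$$\sum_\ell\lambda^j_\ell\nabla f_\ell(z_j)+\sum_{i\in A(\bar x)}u^j_i\nabla c_i(z_j)\to0 .$$

We use two constraint qualifications at $\bar x\in\mathcal X$.

- The *error bound* (EB): there is $\kappa\ge1$ with $\operatorname{dist}(x,\mathcal X)\le\kappa\,\theta(x)$ for all $x$ near $\bar x$.
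- The *cone-continuity property* (CCP) [3]: every limit of vectors $\sum_{i\in A(\bar x)}u^j_i\nabla c_i(z_j)$, with $z_j\to\bar x$ and $u^j\ge0$, lies in the convex cone generated by $\{\nabla c_i(\bar x):i\in A(\bar x)\}$.

MFCQ implies both [21, 3]. Both are strictly weaker, since they hold for all affine systems. EB also persists when constraints are added that do not change $\mathcal X$. Under CCP, an AKKT-point is a KKT-point, as one sees by passing to a convergent subsequence of $\lambda^j$.

## 2 Trust-Region Concepts and Relaxed Sub-Problems

**Assumption 1.** All $f_\ell$ and $c_i$ have locally Lipschitz gradients on an open set $\Omega$. All balls on which the algorithm builds models lie in one compact set $\mathcal C\subset\Omega$.

### 2.1 Fully Linear Models

**Assumption 2.** There are constants $\mathtt e,\mathtt H$ with the following property. Each model $\hat\varphi$ of a function $\varphi\in\{f_\ell,c_i\}$, built on a ball $B(z,\Delta)$, satisfies $\hat\varphi(z)=\varphi(z)$. On that ball it has an $\mathtt H$-Lipschitz gradient, and

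$$|\hat\varphi-\varphi|\le\mathtt e\Delta^2,\qquad\|\nabla\hat\varphi-\nabla\varphi\|\le\mathtt e\Delta .$$

All radii will be at most $\Delta_{\max}$. Fix a compact neighbourhood $\mathcal C'\subset\Omega$ of $\mathcal C$. Choose $L\ge\max\{1,\mathtt e,\mathtt H\}$ so large that it bounds all model gradients on their balls and that

$$|\varphi(x')-\varphi(x)|\le L\|x'-x\|,\qquad|\varphi(x')-\varphi(x)-\langle\nabla\varphi(x),x'-x\rangle|\le L\|x'-x\|^2$$

for all $x,x'\in\mathcal C'$ and $\varphi\in\{f_\ell,c_i\}$. The algorithm does not use $L$.

Models on $B(z,\Delta)$ define the linearized infeasibility

$$\hat\theta(s)=\max\{0,\ \max_i\,(c_i(z)+\langle\nabla\hat c_i(z),s\rangle)\}.$$

It is convex and $L$-Lipschitz, $\hat\theta(0)=\theta(z)$, and

$$|\hat\theta(s)-\theta(z+s)|\le L\|s\|(\Delta+\|s\|)\qquad\text{if } z+s\in\mathcal C'. \tag{2}$$

### 2.2 Composite Steps

Iteration $k$ uses models $\hat f_{k,\ell}$, $\hat c_{k,i}$ on $B(x_k,\Delta_k)$ and the associated function $\hat\theta_k$. For an arbitrary fixed $\tau>0$, the relaxed linearized feasible set is

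$$\mathcal L_k=\{s:\hat\theta_k(s)\le\tau\Delta_k^2\}.$$

The set in [5] corresponds to $\tau=0$. The *normal step* $n_k$ is the element of $\mathcal L_k$ of least norm. The iteration is *compatible* if $\mathcal L_k\neq\emptyset$ and

$$\|n_k\|\le\mathtt c_\Delta\Delta_k\min\{1,\mathtt c_\mu\Delta_k^\mu\}. \tag{3}$$

In that case the criticality value is

$$\chi_k=\frac1{\Delta_k}\ \max_{s\in\mathcal L_k,\ \|s\|\le\Delta_k}\ \min_\ell\ \langle\nabla\hat f_{k,\ell}(x_k+n_k),\,n_k-s\rangle\ \ge 0. \tag{4}$$

### 2.3 Filter Mechanism

Put $\Phi=\max_\ell f_\ell$, $\Phi_k=\Phi(x_k)$ and $\theta_k=\theta(x_k)$. The filter $\mathcal F$ is a finite set of pairs $(\theta_j,\Phi_j)$. A point $x$ is *acceptable* for it if every pair satisfies

$$\theta(x)\le(1-\gamma_\theta)\theta_j\quad\text{or}\quad\Phi(x)\le\Phi_j-\gamma_\theta\theta_j .$$

Deleting dominated pairs as in [5] does not change the acceptable set, so we keep all pairs.

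### 2.4 Sufficient Decrease

A *trial step* is any $s_k\in\mathcal L_k$ with $\|s_k\|\le\Delta_k$ and

$$\hat f_{k,\ell}(x_k+n_k)-\hat f_{k,\ell}(x_k+s_k)\ge\mathtt c_{\rm sd}\,\chi_k\min\{\chi_k/\mathtt W,\Delta_k\}\quad\text{for all }\ell, \tag{5}$$

where $\mathtt c_{\rm sd}\in(0,\frac12]$ and $\mathtt W>0$ do not depend on $k$.

Backtracking finds such a step when $\chi_k>0$. Let $s^*$ solve (4). At $n_k+t(s^*-n_k)$, $t\in[0,1]$, every model has decreased by at least $t\chi_k\Delta_k-2Lt^2\Delta_k^2$. Halve $t$, starting from $1$, until all decreases are at least $t\chi_k\Delta_k/2$. This gives (5) with $\mathtt c_{\rm sd}=\frac12$ and $\mathtt W=8L$.

We write

$$x_k^+=x_k+s_k,\qquad \mathrm{pred}_k=\Phi_k-\max_\ell\hat f_{k,\ell}(x_k^+),\qquad\mathrm{ared}_k=\Phi_k-\Phi(x_k^+).$$

## 3 Discussion of the Algorithm

| Parameters | Role |
|---|---|
| $0<\Delta_0\le\Delta_{\max}$, $\ 0<\gamma_0\le\gamma_1<1\le\gamma_2$ | radius updates |
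| $0<\nu_1\le\nu_0<1$, $\ \gamma_\theta\in(0,1)$ | acceptance |
| $\mathtt c_\Delta,\mu\in(0,1)$, $\ \mathtt c_\mu>0$ | compatibility |
| $\kappa_\theta\in(0,1)$, $\ \psi>1/(1+\mu)$ | switching condition (6) |
| $\tau>0$ | relaxation |
| $\varrho:(0,\Delta_{\max}]\to(0,\infty)$ | criticality test |

The function $\varrho$ is non-decreasing, tends to $0$ as $\Delta\downarrow0$, and satisfies $\varrho(\Delta)\ge\Delta/\mathtt M$ for some $\mathtt M>0$. The test in [5] corresponds to $\varrho(\Delta)=\Delta/\mathtt M$. We call the test *superlinear* if $\varrho(\Delta)/\Delta\to\infty$ as $\Delta\downarrow 0$, as for $\varrho(\Delta)=\Delta^{0.9}$.

### Algorithm

Start from $x_0$ with $\mathcal F=\emptyset$. To *reject* means to end the iteration with $x_{k+1}=x_k$ and $\Delta_{k+1}\in[\gamma_0\Delta_k,\gamma_1\Delta_k]$. For $k=0,1,\dots$:

1. **Compatibility Test.** Build models on $B(x_k,\Delta_k)$. If the iteration is compatible, go to step 3.
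2. **Restoration.** Add $(\theta_k,\Phi_k)$ to $\mathcal F$ and obtain $x_{k+1}$ from the Restoration Routine. Set $\Delta_{k+1}=\Delta_k$ and end the iteration.
3. **Criticality Test.** If $\chi_k<\varrho(\Delta_k)$, reject.
4. **Acceptance Test.** Compute a trial step. Reject if $x_k^+$ is not acceptable for $\mathcal F\cup\{(\theta_k,\Phi_k)\}$. Also reject if both $\mathrm{ared}_k<\nu_1\mathrm{pred}_k$ and
$$\mathrm{pred}_k\ge\kappa_\theta\theta_k^\psi. \tag{6}$$
5. **Filter Test.** If (6) fails, add $(\theta_k,\Phi_k)$ to $\mathcal F$.
6. **Updates.** Set $x_{k+1}=x_k^+$. If $\mathrm{ared}_k\ge\nu_0\mathrm{pred}_k$, choose $\Delta_{k+1}\in[\Delta_k,\min\{\gamma_2\Delta_k,\Delta_{\max}\}]$. Otherwise choose $\Delta_{k+1}\in[\gamma_0\Delta_k,\gamma_1\Delta_k]$.

Let $\mathcal R$ be the set of restoration iterations, $\mathcal A$ the set of iterations that reach step 6, and $\mathcal Z\supseteq\mathcal R$ the set of iterations that add to the filter. Assumptions 1 and 2 are in force from now on.

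**Lemma 1.** *Uniformly for $k\notin\mathcal R$,*

$$\|n_k\|=O(\Delta_k^{1+\mu}),\qquad\theta_k=O(\Delta_k^{1+\mu}). \tag{7}$$

*Let $\mathtt a=\mathtt c_{\rm sd}\min\{1,1/(\mathtt{MW})\}$. Whenever a trial step is computed,*

$$\theta(x_k^+)\le(\tau+2L)\Delta_k^2, \tag{8}$$

$$\mathrm{pred}_k\ge\mathtt a\chi_k\Delta_k-L\|n_k\|,\qquad|\mathrm{ared}_k-\mathrm{pred}_k|\le L\Delta_k^2, \tag{9}$$

$$f_\ell(x_k^+)\le f_\ell(x_k)-\mathtt a\chi_k\Delta_k+L\|n_k\|+L\Delta_k^2\quad\text{for all }\ell. \tag{10}$$

*Proof.* We have $\theta_k=\hat\theta_k(0)\le\tau\Delta_k^2+L\|n_k\|$, so (3) gives (7). Inequality (8) follows from (2). After step 3 we know $\chi_k\ge\Delta_k/\mathtt M$, and (5) yields

$$\hat f_{k,\ell}(x_k^+)\le\hat f_{k,\ell}(x_k+n_k)-\mathtt a\chi_k\Delta_k\le f_\ell(x_k)+L\|n_k\|-\mathtt a\chi_k\Delta_k .$$

Together with $|\hat f_{k,\ell}(x_k^+)-f_\ell(x_k^+)|\le L\Delta_k^2$, this proves (9) and (10). ∎

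We will use the following properties without further comment.

- Each $x_k$ is acceptable for all pairs added before iteration $k$.
- $\Phi_{k+1}\le\Phi_k$ for $k\notin\mathcal Z$.
- $\theta_k>0$ for $k\in\mathcal Z$. Indeed, $\theta_k=0$ gives $n_k=0$, and then (9) implies (6).
- Two restoration iterations are never consecutive. The routine below returns a point with $\theta_{k+1}\le\tau\Delta_{k+1}^2$, so that $n_{k+1}=0$.

### 3.1 Restoration Routine

Set $z_0=x_k$ and $\delta_0=\Delta_k$. For $j=0,1,\dots$:

1. If $\theta(z_j)\le\tau\Delta_k^2$ and $z_j$ is acceptable for $\mathcal F$, return $z_j$.
2. Build constraint models on $B(z_j,\delta_j)$. Put $\pi_j=\theta(z_j)-\min_{\|s\|\le\delta_j}\hat\theta(s)$. Let $r_j$ be the vector of least norm with $\hat\theta(r_j)\le\theta(z_j)-\pi_j/2$.
3. Call $j$ a *success* if $\pi_j\ge\delta_j^2$ and $\theta(z_j+r_j)\le\theta(z_j)-\pi_j/4$. In that case set $z_{j+1}=z_j+r_j$ and $\delta_{j+1}=\min\{2\delta_j,\Delta_{\max}\}$. Otherwise set $z_{j+1}=z_j$ and $\delta_{j+1}=\delta_j/2$.

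Clearly $\|r_j\|\le\delta_j$. By (2),

$$\theta(q)\ge\theta(z_j)-\pi_j-2L\delta_j^2\qquad\text{for all }q\in B(z_j,\delta_j). \tag{11}$$

**Lemma 2.** *If the routine does not terminate, then $\{z_j\}$ has an infeasible accumulation point $\bar z$ that is critical for $\theta$. That is, no $d$ satisfies $\langle\nabla c_i(\bar z),d\rangle<0$ for all $i$ with $c_i(\bar z)=\theta(\bar z)$.*

*Proof.* The stopping test holds once $\theta(z_j)$ is small enough, so $\inf_j\theta(z_j)>0$. A success reduces $\theta$ by at least $\delta_j^2/4$. For each $\varepsilon>0$, therefore, radii $\delta_j\ge\varepsilon$ are eventually always halved, while smaller radii at most double. Hence $\delta_j\to0$, and there are infinitely many failures.

By (2), $\theta(z_j+r_j)\le\theta(z_j)-\pi_j/2+2L\delta_j^2$. A failure thus implies $\pi_j\le8L\delta_j^2$. By (11), we then have $\theta\ge\theta(z_j)-10L\delta_j^2$ on $B(z_j,\delta_j)$.

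Let $z_j\to\bar z$ along a subsequence of failures. A unit vector $d$ as in the statement would give $\theta(z_j+\delta_jd)\le\theta(z_j)-b\delta_j$ for some $b>0$ and all large $j$ in this subsequence. This is a contradiction. ∎

## 4 Convergence to Quasi-Stationary Points

Until Theorem 2, we suppose that every call of the Restoration Routine terminates. The sequence $\{x_k\}$ is then infinite, though it may become constant.

### 4.1 Comparison with Related Algorithms

The method differs from [5] in four respects:

- The linearized constraints are relaxed, and criticality is measured inside the trust-region.
- The sufficient decrease (5) is required of each objective model.
- The inner criticality loop is replaced by rejections governed by $\varrho$.
- Restoration is specified.

Relaxing linearized constraints is a classical way to keep sub-problems consistent [7]. A quadratically small tolerance is combined with an error bound in the LP-Newton method [13]. Here the tolerance absorbs the errors in the model gradients. Bounding the restoration step by the infeasibility is an idea from inexact restoration [20].

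Lemma 5 below has counterparts in [5, 22]. Lemma 9 and the last part of the proof of Theorem 1 follow [14]. The passage to all accumulation points rests on Lemma 8, which shows that the ordinary filter already forces $\Phi_k$ to converge.

### 4.2 Final Definitions and Requirements

**Definition 1.** A point $\bar x$ is *quasi-stationary* if $x_k\to\bar x$, $\theta_k\to0$, $\Delta_k\to0$ and $\chi_k\to0$ along some infinite set of indices $k\notin\mathcal R$.

**Definition 2.** A point $\bar x\in\mathcal X\cap\mathcal C$ is *regular* if there are a neighbourhood $U$ of $\bar x$ and $\mathtt c_n>0$ with the following property. Whenever models are built on a ball $B(z,\Delta)$ with $z\in U$, some $v$ satisfies

$$\|v\|\le\mathtt c_n\theta(z),\qquad\hat\theta(v)\le\mathtt c_n\theta(z)\,(\Delta+\theta(z)). \tag{12}$$

Assumption 5 of [5] demands the same with $\hat\theta(v)=0$ at every nearly feasible iterate. If it is imposed at all model centres, then every point of $\mathcal X\cap\mathcal C$ is regular. Regularity also follows from a condition on the problem alone.

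**Lemma 3.** *If EB holds at $\bar x\in\mathcal X\cap\mathcal C$, then $\bar x$ is regular.*

*Proof.* For $z$ near $\bar x$, let $z+v\in\mathcal C'$ be a nearest feasible point. Then $\|v\|\le\kappa\theta(z)$, and (2) gives (12) with $\mathtt c_n=L\kappa^2$. ∎

We call functions on $\Omega$ *tame* if their restrictions to closed boxes in $\Omega$ are definable in one o-minimal structure on the real field [10]. We call them *subanalytic* if this structure can be taken to be $\mathbb R_{\rm an}$. Semialgebraic and real-analytic functions are subanalytic. Fix a finite union $\mathcal D$ of closed boxes with $\mathcal C\subset\mathcal D\subset\Omega$.

**Assumption 3.** Every accumulation point of $\{x_k\}$ is regular, *or* the constraints are subanalytic.

For tame functions we need an estimate of Kurdyka–Łojasiewicz type that applies to whole trust-regions around infeasible points. It is proved in the appendix.

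**Lemma 4.** *Let $F:\mathcal D\to\mathbb R^N$ and $\vartheta:\mathcal D\to[0,\infty)$ be Lipschitz and definable in one o-minimal structure. Let $y\in\mathbb R^N$ and $\Gamma\ge1$. There are $\eta>0$ and a non-increasing integrable function $w:(0,\eta)\to(0,\infty)$ with the following property. Suppose that $p\in\mathcal D$, $t\in(0,\eta)$ and $r,D>0$ satisfy*

1. *$\vartheta(p)<\eta$, and $t-\Gamma D\le F_\ell(p)-y_\ell<\eta$ for all $\ell$;*
2. *$r^2\le\Gamma D$;*
3. *no $q\in\mathcal D\cap B(p,r)$ with $\vartheta(q)\le\vartheta(p)$ has $F_\ell(q)\le F_\ell(p)-\Gamma D$ for all $\ell$.*

*Then $r\le D\,w(t)$. If the structure is $\mathbb R_{\rm an}$, one can also arrange that $\int_0^tw=O(t^\alpha)$ for some $\alpha>0$.*

### 4.3 Convergence Analysis

Feasibility is approached without any regularity.

**Lemma 5.** $\theta_k\to0$.

*Proof.* Fix $\varepsilon>0$. Only finitely many $j\in\mathcal Z$ have $\theta_j\ge\varepsilon$. Otherwise a subsequence of these pairs $(\theta_j,\Phi_j)$ would converge, and its late members would not be acceptable for their predecessors.

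Suppose that $\theta_k\ge\varepsilon$ infinitely often. Infinitely many of these iterations are not rejections, because an endless run of rejections would give $\Delta_k\to0$, contrary to (7). So the set $\mathcal K=\{k\in\mathcal A\setminus\mathcal Z:\theta_k\ge\varepsilon\}$ is infinite. Each $k\in\mathcal K$ reduces $\Phi$ by at least $b=\nu_1\kappa_\theta\varepsilon^\psi$.

Let $k<k'$ be large consecutive elements of $\mathcal K$. If no index of $\mathcal Z$ lies between them, then $\Phi_{k'}\le\Phi_k-b$. Otherwise let $j$ be the first such index. Then $\Phi_j\le\Phi_k-b$ and $\theta_j<\varepsilon\le\theta_{k'}$, so acceptability of $x_{k'}$ gives $\Phi_{k'}\le\Phi_j\le\Phi_k-b$. In both cases $\Phi$ drops by $b$, which contradicts its boundedness on $\mathcal C$. ∎

Near regular points, normal steps and restoration steps are short.

**Lemma 6.** *Let $\mathcal S$ be a compact set of regular points. There are $r,\mathtt c_n>0$ such that the following hold for all large $k$ with $\operatorname{dist}(x_k,\mathcal S)\le r$.*

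*(a) Some $v_k$ satisfies (12) for the models on $B(x_k,\Delta_k)$.*

*(b) If $k\in\mathcal R$, then $\|x_{k+1}-x_k\|\le4\mathtt c_n(\theta_k-\theta_{k+1})$.*

*(c) If $k\notin\mathcal R$, then $\hat\theta_k(v_k)$ and $\theta(x_k+v_k)$ are at most $\tau\Delta_k^2/2$, and $\|n_k\|\le\|v_k\|\le\mathtt c_n\theta_k=o(\Delta_k)$.*

*Proof.* By compactness, there are $r$ and $\mathtt c_n$ such that (12) can be met at all model centres within distance $2r$ of $\mathcal S$. This gives (a).

(b) Let $k$ be so large that $4\mathtt c_n\theta_k\le r$ and $\mathtt c_n(\sqrt{\theta_k}+\theta_k)\le\frac12$. We show by induction that

$$\|z_j-x_k\|\le4\mathtt c_n(\theta_k-\theta(z_j)).$$

Suppose this holds for $j$, and let $j$ be a success. Then $\operatorname{dist}(z_j,\mathcal S)\le2r$ and $\delta_j^2\le\pi_j\le\theta(z_j)\le\theta_k$. Hence the vector $v$ in (12) has $\hat\theta(v)\le\theta(z_j)/2$. With $t=\pi_j/\theta(z_j)\le1$, convexity gives $\hat\theta(tv)\le\theta(z_j)-\pi_j/2$. Therefore

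$$\|r_j\|\le t\|v\|\le\mathtt c_n\pi_j\le4\mathtt c_n(\theta(z_j)-\theta(z_{j+1})),$$

which completes the induction.

(c) By (7) and Lemma 5, $\theta_k/\Delta_k=O(\theta_k^{\mu/(1+\mu)})\to0$. So (12) and (2) show that $\hat\theta_k(v_k)$ and $\theta(x_k+v_k)$ are $o(\Delta_k^2)$. In particular $v_k\in\mathcal L_k$, which gives $\|n_k\|\le\|v_k\|$. ∎

**Lemma 7.** *Under Assumption 3, there is $\alpha>0$ with $\|x_{k+1}-x_k\|=O(\theta_k^\alpha)$ for $k\in\mathcal R$.*

*Proof.* If all accumulation points are regular, apply Lemma 6(b) to the set of these points.

Now let the constraints be subanalytic. We use Lemma 4 with $F=\theta$, $\vartheta=0$, $y=0$ and $\Gamma=13L$. Let $k\in\mathcal R$ satisfy $\theta_k<\eta$. At a success $j$ of the routine, take

$$p=z_j,\qquad t=\theta(z_j),\qquad r=\delta_j,\qquad D=\theta(z_j)-\theta(z_{j+1}).$$

Condition 1 is clear. Conditions 2 and 3 follow from $\delta_j^2\le\pi_j\le4D$ and (11). Hence

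$$\|r_j\|\le\delta_j\le D\,w(\theta(z_j))\le\int_{\theta(z_{j+1})}^{\theta(z_j)}w .$$

Summing over the successes gives $\|x_{k+1}-x_k\|\le\int_0^{\theta_k}w=O(\theta_k^\alpha)$. ∎

The values $\Phi_k$ may increase infinitely often, but the filter prevents these increases from accumulating.

**Lemma 8.** *Under Assumption 3, $\{\Phi_k\}$ converges and $\Delta_k\to0$.*

*Proof.* Let $k\in\mathcal A$. If $n_k\ne0$, then $\theta_k>\tau\Delta_k^2$. If $n_k=0$, then (9) gives $\mathrm{pred}_k\ge\mathtt a\Delta_k^2/\mathtt M$. Thus

$$\Delta_k^2\le\max\{\theta_k/\tau,\ (\mathtt M/\mathtt a)\,\mathrm{pred}_k\}\qquad(k\in\mathcal A). \tag{13}$$

For $k\in\mathcal Z\setminus\mathcal R$ we have $\mathrm{pred}_k<\kappa_\theta\theta_k^\psi$. By (13), Lemma 7 and the Lipschitz continuity of $\Phi$, there are $\alpha,C_1>0$ such that

$$\Phi_{k+1}\le\Phi_k+C_1\theta_k^\alpha\qquad\text{for all large }k\in\mathcal Z. \tag{14}$$

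Put $C_2=C_1/(1-(1-\gamma_\theta)^\alpha)$. Fix a large $k$ and let $\bar\theta_k=\sup_{j\ge k}\theta_j$. We claim that

$$\Phi_j+C_2\theta_j^\alpha\le\Phi_k+C_2\bar\theta_k^\alpha\qquad\text{for all }j\in\mathcal Z,\ j\ge k. \tag{15}$$

We use induction on $j$. Let $i$ be the smallest index in $\mathcal Z\cap[k,j]$ with $\theta_j>(1-\gamma_\theta)\theta_i$. It exists because $j$ itself qualifies. Then $\Phi_j\le\Phi_i$, trivially if $i=j$ and by acceptability otherwise.

If $i$ is the first element of $\mathcal Z\cap[k,\infty)$, then $\Phi_i\le\Phi_k$ and (15) holds. Otherwise let $i'\ge k$ be the predecessor of $i$ in $\mathcal Z$. By minimality of $i$, we have $\theta_j\le(1-\gamma_\theta)\theta_{i'}$. By (14), $\Phi_i\le\Phi_{i'+1}\le\Phi_{i'}+C_1\theta_{i'}^\alpha$. Consequently,

$$\Phi_j+C_2\theta_j^\alpha\le\Phi_{i'}+\bigl(C_1+C_2(1-\gamma_\theta)^\alpha\bigr)\theta_{i'}^\alpha=\Phi_{i'}+C_2\theta_{i'}^\alpha,$$

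and the induction hypothesis proves (15).

Given $k'>k$, apply (14) and (15) to the last index of $\mathcal Z$ in $[k,k')$, if there is one. In either case $\Phi_{k'}\le\Phi_k+C_2\bar\theta_k^\alpha$. Since $\bar\theta_k\to0$, it follows that $\limsup\Phi_k\le\liminf\Phi_k$.

For $k\in\mathcal A$, we now have

$$\mathrm{pred}_k\le\max\{\kappa_\theta\theta_k^\psi,\ (\Phi_k-\Phi_{k+1})/\nu_1\}\to0.$$

Let $\varepsilon>0$. By (13), every late iteration with $\Delta_k\ge\varepsilon$ is a rejection or a restoration. Rejections multiply the radius by at most $\gamma_1$, and restorations keep it and are never consecutive. A radius below $\varepsilon$ grows to at most $\gamma_2\varepsilon$. So $\Delta_k\le\gamma_2\varepsilon$ eventually. ∎

**Lemma 9.** *Suppose Assumption 3 holds, and let $\varepsilon>0$. For all large $k\notin\mathcal R$ with $\chi_k\ge\varepsilon$, a trial step is computed, (6) holds, and*

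$$\mathrm{ared}_k\ge\max\{\nu_0\mathrm{pred}_k,\ \gamma_\theta\theta_k,\ \mathtt a\varepsilon\Delta_k/2\}.$$

*Hence $k\notin\mathcal Z$. Moreover, $k\in\mathcal A$ and $\Delta_{k+1}\ge\Delta_k$, unless $x_k^+$ is not acceptable for $\mathcal F$.*

*Proof.* The Criticality Test is passed because $\varrho(\Delta_k)\to0$. By (7) and $\psi(1+\mu)>1$, the quantities $\|n_k\|$, $\theta_k$ and $\theta_k^\psi$ are $o(\Delta_k)$. So (9) gives $\mathrm{pred}_k\ge\mathtt a\varepsilon\Delta_k-o(\Delta_k)$ and $\mathrm{ared}_k\ge\mathrm{pred}_k-o(\Delta_k)$. All claims follow. ∎

**Theorem 1 (Quasi-Stationarity of Accumulation Points).** *Under Assumptions 1–3, every regular accumulation point of $\{x_k\}$ is quasi-stationary.*

*Proof.* Suppose that the regular accumulation point $\bar x$ is not quasi-stationary. Apply Lemma 6 with $\mathcal S=\{\bar x\}$. By Lemmas 5 and 8, after decreasing $r$ there is $\varepsilon>0$ such that $\chi_k\ge\varepsilon$ for all large $k\notin\mathcal R$ with $x_k\in B(\bar x,r)$.

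*The iterates are trapped in $B(\bar x,r)$.* Let $\sigma=4L\mathtt c_n+1$ and $V_k=\Phi_k+\sigma\theta_k$. The sequence $\{V_k\}$ converges. Consider a large $k$ with $x_k\in B(\bar x,r)$. If $k\in\mathcal R$, Lemma 6(b) gives

$$V_k-V_{k+1}\ge\theta_k-\theta_{k+1}\ge\|x_{k+1}-x_k\|/(4\mathtt c_n).$$

If $k\in\mathcal A$, Lemma 9 and (8) give

$$V_k-V_{k+1}\ge\mathtt a\varepsilon\Delta_k/2-\sigma(\tau+2L)\Delta_k^2\ge\mathtt a\varepsilon\Delta_k/4 .$$

Rejections change neither $x_k$ nor $V_k$. So $V_k-V_{k+1}\ge b\|x_{k+1}-x_k\|$ in all cases, with a fixed $b>0$.

Choose a large $k$ with $\|x_k-\bar x\|<r/2$ and $V_k-V_j<br/2$ for all $j\ge k$. By induction, $\|x_j-x_k\|<r/2$ for all $j\ge k$. Hence Lemma 9 applies to every large index outside $\mathcal R$.

*Restoration ceases.* We claim that $\theta_{k+1}\le(\tau+2L)\Delta_k^2$ for all large $k$. For $k\in\mathcal R$ this follows from the stopping test, and for $k\in\mathcal A$ from (8). If $k$ is a rejection, then by Lemma 9 some pair in $\mathcal F$ satisfies

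$$\theta(x_k^+)>(1-\gamma_\theta)\theta_j\quad\text{and}\quad\Phi_k\ge\Phi(x_k^+)>\Phi_j-\gamma_\theta\theta_j .$$

Since $x_k$ is acceptable, $\theta_{k+1}=\theta_k\le(1-\gamma_\theta)\theta_j<\theta(x_k^+)$, and (8) proves the claim.

As $\Delta_{k+1}\ge\gamma_0\Delta_k$, we obtain $\theta_k=O(\Delta_k^2)$. Lemma 6(a) then gives $\|v_k\|=O(\Delta_k^2)$ and $\hat\theta_k(v_k)=O(\Delta_k^3)$. Since $\Delta_k\to0$ and $\mu<1$, all late iterations are compatible.

*Contradiction.* By Lemma 9, $\mathcal Z$ is now finite. By (8), all late trial points are acceptable for the final filter. Lemma 9 then yields $\Delta_{k+1}\ge\Delta_k$ for all large $k$, contrary to Lemma 8. ∎

## 5 Convergence to KKT-Points

Because of the relaxation, the sub-problem (4) sees every nearly feasible point in a fixed fraction of the trust-region, whatever the model errors are.

**Lemma 10.** *Let $\beta=\min\{1/2,\tau/(8L)\}$ and $k\notin\mathcal R$. If $\|q-x_k\|\le2\beta\Delta_k$ and $\theta(q)\le\tau\Delta_k^2/2$, then*

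$$\min_\ell\,(f_\ell(x_k)-f_\ell(q))\le\chi_k\Delta_k+L\|n_k\|+3L\Delta_k^2 .$$

*Proof.* Let $s=q-x_k$. Then $\|s\|\le\Delta_k$, and (2) gives $\hat\theta_k(s)\le\tau\Delta_k^2/2+4L\beta\Delta_k^2\le\tau\Delta_k^2$. So $s$ is feasible in (4), and some $\ell$ has

$$\langle\nabla\hat f_{k,\ell}(x_k+n_k),n_k-s\rangle\le\chi_k\Delta_k.$$

Since $\|s-n_k\|\le2\Delta_k$,

$$\hat f_{k,\ell}(q)\ge\hat f_{k,\ell}(x_k+n_k)-\chi_k\Delta_k-2L\Delta_k^2\ge f_\ell(x_k)-L\|n_k\|-\chi_k\Delta_k-2L\Delta_k^2 .$$

Finally, $f_\ell(q)\ge\hat f_{k,\ell}(q)-L\Delta_k^2$. ∎

**Lemma 11.** *A quasi-stationary point $\bar x$ at which EB holds is a KKT-point.*

*Proof.* Suppose not, and take $d$ and $\varepsilon$ from (1). We work along the subsequence of Definition 1 and put $t_k=\beta\Delta_k$. By (7), $\theta_k$ and $\|n_k\|$ are $o(t_k)$.

By continuity of the gradients, $c_i(x_k+t_kd)\le\theta_k+o(t_k)$ for $i\in A(\bar x)$. The other constraints are negative near $\bar x$. Hence $\theta(x_k+t_kd)=o(t_k)$, and EB provides feasible points $q_k=x_k+t_kd+o(t_k)$. They satisfy

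$$f_\ell(x_k)-f_\ell(q_k)\ge\varepsilon t_k-o(t_k)\quad\text{for all }\ell .$$

Lemma 10 gives $\liminf\chi_k\ge\beta\varepsilon$, a contradiction. ∎

Without EB, the multipliers of (4) may be unbounded. They still grow slowly enough for the gradient errors to vanish in the limit.

**Lemma 12.** *A regular quasi-stationary point $\bar x$ is an AKKT-point.*

*Proof.* Take $k$ large in the subsequence of Definition 1, and let $v_k$ come from Lemma 6 with $\mathcal S=\{\bar x\}$. Write $a_\ell=\nabla\hat f_{k,\ell}(x_k+n_k)$ and $b_i=\nabla\hat c_{k,i}(x_k)$.

The constraints with $i\notin A(\bar x)$ are redundant in (4), because $c_i(x_k)+L\Delta_k<0$. By Lemma 6(c), $\|v_k\|\le\Delta_k/2$, and $v_k$ satisfies the remaining constraints with slack at least $\tau\Delta_k^2/2$. So Slater's condition holds. Convex duality gives $\lambda\in\Lambda$ and $u\ge0$, depending on $k$, such that

$$\sum_\ell\lambda_\ell\langle a_\ell,n_k-s\rangle+\sum_{i\in A(\bar x)}u_i\bigl(\tau\Delta_k^2-c_i(x_k)-\langle b_i,s\rangle\bigr)\le\chi_k\Delta_k\qquad\text{for all }\|s\|\le\Delta_k .$$

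Let $\xi=\sum_\ell\lambda_\ell a_\ell+\sum_iu_ib_i$. Insert $s=v_k-\frac{\Delta_k}2\xi/\|\xi\|$, or $s=v_k$ if $\xi=0$. This yields

$$\frac{\Delta_k}2\|\xi\|+\frac{\tau\Delta_k^2}2\sum_iu_i\le\chi_k\Delta_k+L\|n_k-v_k\|=o(\Delta_k).$$

Thus $\xi\to0$ and $\Delta_k\sum_iu_i\to0$. Replacing $a_\ell$ and $b_i$ by $\nabla f_\ell(x_k)$ and $\nabla c_i(x_k)$ changes $\xi$ by at most $2L\Delta_k+L\Delta_k\sum_iu_i$, which tends to $0$. ∎

The acceptance test monitors only the largest objective. With a superlinear Criticality Test, all objectives eventually decrease once a multiple of $\theta$ is added to them. This leads to convergence of the iterates.

**Lemma 13.** *Suppose that every accumulation point is regular, that $f$ and $c$ are tame, and that the Criticality Test is superlinear. Then $\sum_k\|x_{k+1}-x_k\|<\infty$.*

*Proof.* Apply Lemma 6 to the set of accumulation points. Its conclusions then hold for all large $k$, and we consider only such $k$. Put $\sigma=4L\mathtt c_n+1$ and

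$$E_{k,\ell}=f_\ell(x_k)+\sigma\theta_k .$$

For $k\in\mathcal R$, Lemma 6(b) gives

$$E_{k,\ell}-E_{k+1,\ell}\ge\|x_{k+1}-x_k\|/(4\mathtt c_n)\qquad\text{for all }\ell. \tag{16}$$

For $k\in\mathcal A$, Lemma 8 gives $\Delta_k/\chi_k\le\Delta_k/\varrho(\Delta_k)\to0$. The terms of order $\Delta_k^2$ in (8) and (10) are therefore $o(\chi_k\Delta_k)$. Using $\|n_k\|\le\mathtt c_n\theta_k$, we get

$$E_{k,\ell}-E_{k+1,\ell}\ge D_k:=\tfrac{\mathtt a}2\chi_k\Delta_k+\theta_k\ge\Delta_k^2\qquad\text{for all }\ell. \tag{17}$$

So each $E_{k,\ell}$ eventually decreases to a finite limit $y_\ell$, and $f(x_k)\to y$. By (16), the restoration steps have finite total length.

Let $t_k=\min_\ell(E_{k,\ell}-y_\ell)$. Then $t_k\downarrow0$, and $0<D_k\le t_k-t_{k+1}$ for $k\in\mathcal A$. For such $k$ we apply Lemma 4 with $F=f$, $\vartheta=\theta$, $\Gamma=2/\mathtt a+2\sigma+3L$ and

$$p=x_k+v_k,\qquad t=t_k,\qquad r=\beta\Delta_k,\qquad D=D_k .$$

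Condition 1 holds for large $k$, because $\theta(p)\to0$, $f(p)\to y$, and

$$f_\ell(p)\ge E_{k,\ell}-(\sigma+L\mathtt c_n)\theta_k\ge y_\ell+t_k-\Gamma D_k .$$

Condition 2 follows from (17). For condition 3, let $q\in B(p,r)$ satisfy $\theta(q)\le\theta(p)$. By Lemma 6(c), $\|q-x_k\|\le2\beta\Delta_k$ and $\theta(q)\le\tau\Delta_k^2/2$. Lemma 10 then gives

$$\min_\ell\,(f_\ell(p)-f_\ell(q))\le\chi_k\Delta_k+2L\mathtt c_n\theta_k+3L\Delta_k^2<\Gamma D_k .$$

We conclude that

$$\beta\|x_{k+1}-x_k\|\le\beta\Delta_k\le D_k\,w(t_k)\le\int_{t_{k+1}}^{t_k}w\qquad\text{for all large }k\in\mathcal A .$$

The right-hand side is summable because $w$ is integrable. ∎

We can now state the main result.

**Theorem 2 (Convergence to KKT-Points).** *Suppose Assumptions 1 and 2 hold. Either one call of the Restoration Routine does not terminate and accumulates at an infeasible critical point of $\theta$, or $\theta_k\to0$ and the following statements hold.*

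*(a) Suppose that all accumulation points are regular, or that the constraints are subanalytic. Then every accumulation point at which EB holds is a KKT-point. Every regular accumulation point is an AKKT-point, and a KKT-point if CCP holds there.*

*(b) Suppose that all accumulation points are regular, that $f,g,h$ are tame, and that the Criticality Test is superlinear. Then*

$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|<\infty,$$

*and $\{x_k\}$ converges to a single AKKT-point. This point is a KKT-point if EB or CCP holds there.*

*The regularity hypothesis in (a) and (b) is satisfied whenever EB holds at all accumulation points.*

*Proof.* The alternative follows from Lemmas 2 and 5, and the last sentence from Lemma 3. Part (a) follows from Theorem 1 and Lemmas 3, 11 and 12. Part (b) follows from Lemma 13 and part (a). ∎

**Corollary 1.** *Let $f,g,h$ be semialgebraic or analytic, and let EB hold at every feasible point. Suppose Assumptions 1 and 2 hold and the Criticality Test is superlinear. Unless restoration accumulates at an infeasible critical point of $\theta$, the iterates converge to one KKT-point of (MOP).*

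## 6 Examples

### 6.1 Unrelaxed Linearizations Need MFCQ

**Proposition 1.** *Let $f,g,h$ be twice continuously differentiable, and let MFCQ fail at $\bar x\in\mathcal X$. There are interpolating fully linear models for which the algorithm of [5], started at $\bar x$ with $\varepsilon_\theta>0$, stays in its Criticality Routine forever. This holds whether or not $\bar x$ is a KKT-point.*

*Proof.* Since MFCQ fails, some nontrivial linear combination of the vectors $\nabla h_i(\bar x)$ and the active $\nabla g_j(\bar x)$ vanishes, with non-negative coefficients for the latter. Choose a constraint $\varphi$ whose coefficient $\zeta$ is nonzero. On $B(\bar x,\Delta)$ use the fully linear model

$$\hat\varphi(x)=\varphi(x)-\frac\Delta\zeta\langle\nabla f_1(\bar x),x-\bar x\rangle,$$

and model all other functions exactly.

The same combination of the model gradients equals $-\Delta\nabla f_1(\bar x)$. Hence every $d$ that satisfies the unrelaxed linearized constraints has $\langle\nabla f_1(\bar x),d\rangle\ge0$. For every radius, both the normal step and the criticality value of [5] are therefore zero. The routine is entered, and neither of its stopping tests is ever met. ∎

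The normal-step assumption of [5] holds trivially in this run. The same failure occurs with ordinary interpolation. Take

$$f(x)=(x_2,\ x_1+x_2),\qquad h_1(x)=x_1-x_2^2,\qquad h_2(x)=(1+x_2)\,h_1(x).$$

Forward differences with step $\Delta$ at the origin give the model gradients $(1,-\Delta)$ and $(1,-\Delta-\Delta^2)$. The unrelaxed linearized feasible set is thus $\{0\}$ for every $\Delta$. Yet $d=(0,-1)$ satisfies (1), so the origin is not a KKT-point.

Here $\operatorname{dist}(x,\mathcal X)\le|h_1(x)|$, so EB holds everywhere. By Theorem 2(a), the origin is not an accumulation point of the relaxed method.

### 6.2 Convergence of the Iterates Needs a Superlinear Test

**Proposition 2.** *If the Criticality Test is not superlinear, then there is an unconstrained problem with two affine objectives and a run satisfying Assumptions 1 and 2 whose iterates do not converge.*

*Proof.* Let $\delta_j=\gamma_1^j\Delta_0$. Since $\varrho$ is non-decreasing and $\liminf_{\Delta\downarrow0}\varrho(\Delta)/\Delta<\infty$, there are $b\ge1$ and an infinite set $J$ such that $\varrho(\delta_j)\le b\delta_j/2$ and $b\delta_j\le1$ for $j\in J$.

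Write $x=(\xi_1,\xi_2)\in\mathbb R^2$, let $f_1=\xi_1$ and $f_2=-\xi_1-C$, and start at the origin. The run below is bounded and does not depend on $C$. We take $C$ so large that the first objective, and its model, attain the maximum throughout.

With exact models, $\chi_k=0$. The iteration is then a rejection, which can take the radius from $\delta_j$ to $\delta_{j+1}$.

At a radius $\Delta=\delta_j$ with $j\in J$, we may instead keep $f_1$ exact and use the fully linear model $\hat f_2(x_k+s)=f_2(x_k+s)\mp2b\Delta s_2$. The step

$$s=\frac{\Delta}{\sqrt{1+b^2\Delta^2}}\,(-b\Delta,\ \pm1)$$

decreases both models by at least $b\Delta^2/\sqrt2$. For any step in the trust-region, the mean of the two decreases is at most $b\Delta^2$. Hence $\varrho(\Delta)\le\chi_k\le b\Delta$, and $s$ satisfies (5). Since $\mathrm{ared}_k=\mathrm{pred}_k>0$ and $\theta\equiv0$, the step is accepted and the radius may be kept.

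For each $j\in J$, take $\lceil1/\delta_j\rceil$ such steps before reducing the radius. Use the direction of decreasing $\xi_2$ if $\xi_2\ge0$ at the start of this stage, and the opposite direction otherwise. Each stage changes $\xi_2$ by an amount between $1/\sqrt2$ and $2$, and $\xi_1$ by at most $2b\delta_j$. The iterates are bounded but do not form a Cauchy sequence. ∎

## 7 Conclusion and Outlook

A tolerance $\tau\Delta^2$ in the linearized constraints, with any $\tau>0$, lets a derivative-free filter method work under an error bound in place of MFCQ. With controlled restoration, the ordinary two-dimensional filter then makes all accumulation points critical. For tame problems with regular accumulation points, convergence of the iterates is guaranteed exactly when the Criticality Test is superlinear.

Several questions remain. Theorem 2 asserts only feasibility for accumulation points that are not regular. It gives no rate of convergence. We have also not tested how $\tau$ and $\varrho$ should be chosen in practice.

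## Appendix

### Proof of Lemma 4

The proof adapts Kurdyka's argument with curves of nearly minimal slope [18]. It uses metric slopes and an Ekeland-type perturbation, as in [17]. The way the estimate is summed in Lemmas 7 and 13 goes back to [1, 4].

We use the following facts about o-minimal structures [10].

- Sets described by first-order formulas in definable sets are definable.
- *Monotonicity:* a definable function on $(0,1)$ is, on some interval $(0,\varepsilon)$, continuously differentiable and either constant or strictly monotone.
- *Choice:* a definable family of nonempty sets has a definable selection.
- *Curve selection:* each point in the closure of a definable set is the endpoint $\gamma(0)$ of a continuous definable curve that lies in the set for positive parameters.
- In $\mathbb R_{\rm an}$, a definable function that tends to $0$ as $t\downarrow0$ is $O(t^\alpha)$ for some $\alpha>0$.

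On $\mathcal D$ define

$$m=\min_\ell(F_\ell-y_\ell),\qquad e=(F_1-y_1-m,\ \dots,\ F_N-y_N-m,\ \vartheta)\ge0 .$$

Let $S(z)$ be the infimum of all $a>0$ such that

$$m(z)-m(x)\le a\|x-z\|\qquad\text{for all }x\in\mathcal D\text{ near }z\text{ with }e(x)\le e(z).$$

The function $S$ is finite and definable.

**Step 1.** *There are $\eta>0$ and a positive, non-increasing, integrable function $w_1$ on $(0,\eta)$ such that*

$$S(z)\,w_1(m(z))\ge1\qquad\text{whenever }0<m(z)<\eta\text{ and }\|e(z)\|_\infty\le\eta. \tag{18}$$

If, for some $s>0$, no point has $0<m<s$ and $\|e\|_\infty\le s$, then (18) is vacuous for $\eta=s$, and we take $w_1=1$. Assume the contrary.

For $s>0$, let $T_s$ consist of all $z\in\mathcal D$ with $m(z)>0$ such that

$$S(z)\le S(z')+m(z)\qquad\text{for all }z'\in\mathcal D\text{ with }m(z')=m(z),\ \|e(z')\|_\infty\le s .$$

These sets shrink as $s$ grows. For $t>0$, each nonempty set $\{m=t,\ \|e\|_\infty\le s\}$ meets $T_s$: take a point at which $S$ is within $t$ of its infimum over that set. Letting $t\downarrow0$ along such levels and using compactness, we find a point of $\operatorname{cl}T_s$ with $m=0$ and $\|e\|_\infty\le s$.

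By definable choice, there is a definable map $s\mapsto z(s)\in\operatorname{cl}T_s$ with

$$m(z(s))=0,\qquad 0\le e_i(z(s))\le s\quad\text{for all } i.$$

By monotonicity, there is $s_0>0$ such that $z(\cdot)$ is continuous on $(0,2s_0)$ and each $e_i(z(\cdot))$ is either identically zero or strictly increasing there. Put

$$z^*=z(s_0),\qquad T=\{z\in T_{s_0}:e(z)\ge e(z^*)\}.$$

Let $s\in(s_0,2s_0)$. For each $i$, either $e_i(z(s))>e_i(z^*)$ or $e_i(z^*)=0$. So all points of $T_s\subset T_{s_0}$ close enough to $z(s)$ belong to $T$. This shows $z(s)\in\operatorname{cl}T$. Letting $s\downarrow s_0$ gives $z^*\in\operatorname{cl}T$.

Curve selection provides a continuous definable curve $\gamma$ with $\gamma(0)=z^*$ and $\gamma(t)\in T$ for $t>0$. The function $m\circ\gamma$ is positive for $t>0$ and vanishes at $0$, so it is strictly increasing near $0$. We reparametrize so that $m(\gamma(t))=t$.

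On a short interval, $\gamma$ is continuously differentiable, and its coordinates, the speed $\|\gamma'\|$ and all $e_i\circ\gamma$ are monotone. Since $e(\gamma(t))\ge e(\gamma(0))$, each $e_i\circ\gamma$ is non-decreasing. The points $\gamma(t')$ with $t'\uparrow t$ are therefore admissible in the definition of $S(\gamma(t))$. This gives $S(\gamma(t))\|\gamma'(t)\|\ge1$. Because $\gamma(t)\in T_{s_0}$, it follows that

$$(S(z)+t)\,\|\gamma'(t)\|\ge1\qquad\text{whenever }m(z)=t\text{ and }\|e(z)\|_\infty\le s_0. \tag{19}$$

Let $w_0=\|\gamma'\|$ if the speed is non-increasing. Otherwise let $w_0$ be a constant bound for the speed near $0$. The coordinates of $\gamma$ are monotone, so

$$t\,w_0(t)\le\int_0^tw_0\le O(t)+\sum_i|\gamma_i(t)-\gamma_i(0)|\to0\qquad(t\downarrow0). \tag{20}$$

Choose $\eta\le s_0$ so small that all of the above holds on $(0,\eta)$ and $t\,w_0(t)\le\frac12$ there. Then (19) gives (18) with $w_1=2w_0$. In $\mathbb R_{\rm an}$, (20) also shows that $\int_0^tw_1=O(t^\alpha)$ for some $\alpha>0$.

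**Step 2.** We prove the lemma with

$$w(t)=\Gamma w_1(t/2)+2\Gamma/\sqrt t .$$

This function has the required monotonicity and integrability. Let $p,t,r,D$ satisfy conditions 1–3.

If $4\Gamma D>t$, then condition 2 gives $r\le\sqrt{\Gamma D}\le2\Gamma D/\sqrt t\le D\,w(t)$.

Now let $4\Gamma D\le t$. By condition 1, $m(p)-\Gamma D\ge t/2$, and both $m(p)$ and $\|e(p)\|_\infty$ are less than $\eta$. Consider the compact set

$$Q=\{x\in\mathcal D\cap B(p,r):e(x)\le e(p)\}.$$

Every $x\in Q$ satisfies $\vartheta(x)\le\vartheta(p)$ and $F_\ell(x)-F_\ell(p)\le m(x)-m(p)$ for all $\ell$. By condition 3, $m>m(p)-\Gamma D$ on $Q$.

Let $z$ minimize $m(x)+(\Gamma D/r)\|x-p\|$ over $Q$. Comparing with $x=p$ shows that

$$\|z-p\|<r\qquad\text{and}\qquad t/2<m(z)\le m(p).$$

All $x\in\mathcal D$ near $z$ with $e(x)\le e(z)$ thus belong to $Q$. Minimality of $z$ gives $S(z)\le\Gamma D/r$. By (18),

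$$r\le\Gamma D\,w_1(m(z))\le\Gamma D\,w_1(t/2)\le D\,w(t).$$

This completes the proof. ∎
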